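# On the Complexity of Finite-Sum Nonconvex–Strongly-Concave Minimax Optimization with a Low-Dimensional Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many robust learning problems the adversary controls few variables, and their number does not depend on the target accuracy. The optimal lower bounds for finite-sum nonconvex–strongly-concave problems spend new dual coordinates on every primal stage, so they do not apply to such an adversary. We ask whether a fixed set of $d$ dual coordinates can be made expensive at every stage, and we show that it can. Consider $n$ components with joint mean-squared smoothness $L$, condition number $\kappa$ and primal gap $\Delta$. Put $S=L\Delta/\varepsilon^2$ and let $d\gtrsim\log(2n)$. We prove that the dimension-free rate $n+\min\{\sqrt n\,\kappa,n^{3/4}\sqrt\kappa\}S$ is already necessary in a dual dimension independent of $\varepsilon$. For $\kappa\le\sqrt n$, that dimension is $O(\log n)$. We also give a deterministic cutting-plane method with $O(nd(S+\log\kappa))$ queries, and we prove the matching bound $\Omega(ndS)$ for $\kappa\ge\sqrt n\,d^9$. For a single function, the complexity is $\min\{\sqrt\kappa,d\}S$ up to logarithms of $\kappa$. All lower bounds hold for arbitrary randomized algorithms with exact values, gradients and proximal responses. Our hard instances arrange the stages on a circle, and one dual coordinate selects which hidden problem the other dual coordinates currently face.

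**Keywords:** minimax optimization, oracle complexity, finite-sum optimization, dual dimension, cutting-plane methods

## 1 Introduction

Minimax problems in learning often pair a large model with a small adversary. In group-robust learning (Sagawa et al., 2020) and agnostic federated learning (Mohri et al., 2019), the adversary has one variable per group or client, however small the target error is. We study this situation for the nonconvex–strongly-concave (NC–SC) problem

$$
\min_{p\in\mathbb R^{d_p}}V(p),\qquad V(p)=\max_{y\in\mathbb R^{d}}F(p,y),\qquad F=\frac1n\sum_{i=1}^nF_i. \tag{1}
$$

The dual dimension $d$ is prescribed, and the primal dimension $d_p$ is arbitrary. The mean is $\mu$-strongly concave in $y$, the components have mean-squared smoothness $L$, and the initial primal gap is at most $\Delta$. We count the component queries needed to reach $\|\nabla V\|\le\varepsilon$. Write

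$$
\kappa=L/\mu,\qquad S=L\Delta/\varepsilon^2,\qquad h=\min\{\sqrt n\,\kappa,\;n^{3/4}\sqrt\kappa\},\qquad m_\star=\max\{1,\;\sqrt\kappa/n^{1/4}\}.
$$

When $d$ is unrestricted, the complexity is $n+hS$ up to logarithms. Zhou (2026) proves this for zero-respecting methods, and Peng, Tang and Jia (2026a) prove it for all randomized algorithms with exact proximal responses. Both constructions give each primal stage its own dual path with about $m_\star$ nodes, so $d$ grows at least linearly in $S$. For fixed $d$ and $\varepsilon\to0$, the best lower bound we know is $\Omega(n+\sqrt n\,S)$, which comes from minimization and does not involve $\kappa$.

The growth of $d$ matters to those constructions. A fixed quadratic dual term can be learned with $O(nd)$ queries, after which it hides nothing. Must the adversary keep acquiring coordinates, or can it reuse the ones it has?

We prove that it can reuse them. For $n\ge2$ and $d\gtrsim\log(2n)$, our bounds are

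$$
\Omega\Bigl(n+\min\Bigl\{h,\;n\Bigl(\frac d{\log(2nd)}\Bigr)^{1/3}\Bigr\}S\Bigr)\quad\text{and}\quad O\bigl(nd(S+\log\kappa)\bigr)
$$

(Theorems 1 and 3). Thus the full rate $n+hS$ needs only $m_\star^3\log(2nm_\star)$ dual coordinates, whatever the accuracy. When $d$ is small relative to $m_\star$, the upper bound is tight up to a constant (Theorem 2). In that regime a deterministic method that reads all $n$ components at every step is optimal, and neither sampling nor proximal access helps. Table 1 lists the regimes, including a range where a gap remains.

How can the same coordinates serve every stage? One dual coordinate follows a primal clock. Its value selects one of about $S$ independent hidden convex problems in the other dual coordinates. Solving that problem reveals how to open one primal gate, and a stationary point requires half of the gates to be open. Each hidden problem fades in and out within one tick of the clock, so smoothness forces it to have bounded oscillation. We therefore build the hidden problems from maxima rather than from quadratic paths.

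| Regime | Lower bound | Upper bound | Source |
|---|---|---|---|
| $d$ unrestricted | $n+hS$ | $(n+hS)\log^2(2+\kappa)$ | Peng et al. (2026a) |
| $d\ge m_\star^3\log(2nm_\star)$ | $\boldsymbol{n+hS}$ | $(n+hS)\log^2(2+\kappa)$ | Thm. 1 |
| $m_\star^{2/9}<d<m_\star^3\log(2nm_\star)$ | $\boldsymbol{n(d/\log(2nd))^{1/3}S}$ | $\min\{\boldsymbol{nd},\,h\log^2(2+\kappa)\}S$ | Thms. 1, 3 |
| $d\le m_\star^{2/9}$ | $\boldsymbol{ndS}$ | $\boldsymbol{ndS}$ | Thms. 2, 3 |
| $n=1$ | $\boldsymbol{\min\{d,\sqrt\kappa\}S}$ | $\min\{\boldsymbol d,\sqrt\kappa\log^2(2+\kappa)\}S$ | Thms. 2, 3 |

*Table 1: Component queries up to universal constants, for $d\gtrsim\log(2n)$ and $S\gtrsim\log(2\kappa)$. The first four rows assume $n\ge2$, and the last assumes that $\kappa$ exceeds a constant. Bold entries are new.*

## 2 Models and Main Results

We use the class and the oracles of Peng et al. (2026a) and add only the constraint on $d$. Throughout, $c$ and $C$ denote positive universal constants that may change from line to line.

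### 2.1 Finite Sums with a Prescribed Dual Dimension

Write $w=(p,y)$. An instance of (1) has continuously differentiable components and satisfies

$$
\begin{gathered}
\frac1n\sum_i\|\nabla F_i(w)-\nabla F_i(w')\|^2\le L^2\|w-w'\|^2,\qquad F(p,\cdot)\text{ is $\mu$-strongly concave},\\
V(0)-\inf V\le\Delta,\qquad \|\nabla F(0,0)\|^2\le2L\Delta .
\end{gathered} \tag{2}
$$

We call the first condition RMS smoothness with constant $L$.

A first-order query $(i,\bar w)$ returns $F_i(\bar w)$ and $\nabla F_i(\bar w)$. A proximal query $(i,\bar w,\gamma)$ also returns a saddle point of

$$
F_i(p,y)+\frac{\|p-\bar p\|^2-\|y-\bar y\|^2}{2\gamma}.
$$

The parameter $\gamma>0$ must be *legal*, meaning that this function is convex–concave and has a saddle point. Each query costs one unit. Queries and outputs are arbitrary measurable functions of the transcript and a random seed.

Let $\mathsf Q=\mathsf Q(n,\kappa,d,S)$ be the smallest query cap under which some algorithm achieves $\|\nabla V(p_{\rm out})\|\le\varepsilon$ with probability at least $2/3$ on every instance. Appending a term $-\mu y_{d+1}^2/2$ to every component shows that $\mathsf Q$ is nondecreasing in $d$.

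**Theorem 1 (The dimension-free rate in small dual dimension).** *For $n\ge2$, $\kappa\ge1$, $d\ge C\log(2n)$ and $S\ge C$,*

$$
\mathsf Q\ge c\Bigl(n+\min\Bigl\{\sqrt n\,\kappa,\;n^{3/4}\sqrt\kappa,\;n\Bigl(\frac d{\log(2nd)}\Bigr)^{1/3}\Bigr\}S\Bigr).
$$

**Theorem 2 (Lower bounds linear in the dual dimension).** *Let $n\ge1$ and $S\ge C$.*

*(a) If $d\ge C\log(2n)$ and $\kappa\ge\sqrt n\,d^9$, then $\mathsf Q\ge c\,ndS$.*

*(b) If $d,\kappa\ge C$, then $\mathsf Q\ge c\min\{\sqrt\kappa,d\}S$.*

We prove both theorems in Appendices A–D.

**Theorem 3 (Upper bound with no condition number in the accuracy term).** *For $n,d,\kappa,S\ge1$, a deterministic algorithm finds a point with $\|\nabla V\|\le\varepsilon$ using at most $Cnd(S+\log\kappa)$ first-order queries. It needs $L$-smoothness only of the mean.*

The proof is in Appendix E. We also use two results of Peng et al. (2026a). For $n\ge2$, $\kappa\ge1$, $S\ge C$ and every $d\ge1$,

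$$
c(n+\sqrt n\,S)\le\mathsf Q\le C(n+hS)\log^2(2+\kappa). \tag{3}
$$

The upper bound is their Theorem 2. The lower bound comes from the two families with a scalar dual variable in their Appendices D.2–D.4.

**Corollary 4 (Matching rates).** *Let $d\ge C\log(2n)$ and $S\ge C\log(2\kappa)$.*

*(i) If $n\ge2$ and $d\ge m_\star^3\log(2nm_\star)$, then $\mathsf Q$ equals $n+hS$ up to a factor $O(\log^2(2+\kappa))$. This covers every $\kappa\le\sqrt n$.*

*(ii) If $d\le m_\star^{2/9}$, then $\mathsf Q=\Theta(ndS)$.*

*(iii) If $n=1$ and $\kappa\ge C$, then $\mathsf Q$ equals $\min\{\sqrt\kappa,d\}S$ up to a factor $O(\log^2(2+\kappa))$, and up to a constant when $d\le\sqrt\kappa$.*

The corollary follows from Theorems 1–3 and (3). For (iii), apply the upper bound in (3) to two identical components.

### 2.2 Comparison with Prior Assumptions

*Dual variable.* The class (2) requires strong concavity only of the mean, and the instances for Theorems 1 and 2(a) use this freedom. The instances of Zhou (2026) and Peng et al. (2026a) have individually concave components.

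*Initialization.* Our hard instances satisfy $y^*(0)=0$, where $y^*(p)$ is the dual maximizer. The lower bounds therefore also hold under the exact dual start of Zhou (2026).

*Accuracy and cost.* Suppose an algorithm has expected cost at most $Q$ and guarantees $\mathbb E\|\nabla V(p_{\rm out})\|\le\varepsilon/6$. Stopped after $6Q$ queries, it succeeds with probability at least $2/3$. Our lower bounds thus apply to expected cost as well.

## 3 Technical Overview

The lower bounds separate two tasks. A clock forces the algorithm to solve many hidden dual problems, and a *lock* makes one such problem expensive.

### 3.1 A Clock in Place of a Chain

The dual variable must know which stage is current. We give it a coordinate $\tau$ that follows a primal coordinate $t$. If the stages lay on a line, an algorithm could set $t$ to the last one and skip the rest. We therefore place $T$ stages on a circle.

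Stage $j$ has a primal gate that opens along a hidden direction. While the gate is closed, it contributes a sawtooth in $t$. The sawtooth pushes the clock forward with force of order $1/T$ everywhere and blocks it at position $j$.

Suppose that half of the gates are closed. Their total push is a constant, so the clock can rest only at a closed gate. There the dual maximizer lies near a hidden key, which switches on a primal force that opens this gate. Hence $V$ has no approximately stationary point until half of the gates are open (Lemma 8). The order of opening is irrelevant, and the costs of the stages add (Proposition 6).

### 3.2 Three Locks

A *tilt lock* is a localized linear term carried by one random component. It costs order $n$ queries in dimension $O(\log n)$. With clock ticks of length $\max\{1,\sqrt n/\kappa\}$, it gives the coefficient $\min\{n,\sqrt n\,\kappa\}$.

A *staircase lock* is a smoothed maximum of $m$ affine functions at $m$ different heights. Every component is a monotone function of this maximum. At each height, all components except one random owner are flat. Descending the staircase takes order $nm$ queries, and smoothness permits $m\asymp\sqrt\kappa/n^{1/4}$. Resolving height differences of order $1/m$ takes dimension about $m^3$.

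A *cube lock* is the $\ell_\infty$ distance to a random point of $[-1,1]^m$. It uses only $m$ coordinates, and a local query reveals $O(1)$ of them on average. To multiply its cost by $n$, we cut the dual space into small overlapping cells with random owners. Points where many cells meet are cheap to query, so we hide those points with random priorities. An algorithm can still move cheaply between neighboring cells, but the cells are too small for this to help.

### 3.3 Exact Proximal Responses

Following Peng et al. (2026a), we give each component a public cosine coordinate that bounds its legal step. A proximal response then lies close to a point that can be computed without the current lock. We define locks so that a probe reveals a whole ball of that size. The three lock analyses then need no separate proximal argument.

## 4 Matching Upper Bound and Initialization Cost

Normalize $L=1$. The method takes steps of length about $\varepsilon$ on the Moreau envelope $\mathcal M(z)=\min_x\{V(x)+\|x-z\|^2\}$. Each step needs an approximate maximizer of a concave function of $d$ variables. Restarting a cutting-plane method at each step would multiply $dS$ by logarithms, so we keep the localization set.

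Let $G_z(y)$ be the suboptimality of $y$ in the dual problem at center $z$. The basic estimate is

$$
\bigl|\sqrt{G_z(y)}-\sqrt{G_{z'}(y)}\bigr|\le\sqrt2\,\|z-z'\|,
$$

which does not involve $\kappa$. After a step, dilating the old localization set by a factor of $7$ therefore gives a valid new one. This raises its log-volume by $O(d)$, and each cut lowers the log-volume by a constant in an amortized sense.

Each cut needs only a constant number of primal gradient steps, because a poor dual point can be rejected from a rough estimate of its value. The same routine performs the initialization and the final refinement, which contribute the term $nd\log\kappa$.

## 5 Related Work

The $\sqrt\kappa$ lower bounds for NC–SC problems are due to Li et al. (2021) and Zhang et al. (2021), and Wu et al. (2026) extend them to unrestricted randomized algorithms. Zhou (2026) assigns the edges of dual paths to random owners. From Peng et al. (2026a) we take the model, the public cosine coordinates, and the comparison of a proximal response with that of a censored problem. In all of these works, the instances that produce the dependence on $\kappa$ have dual dimension growing with $S$. Peng, Tang and Jia (2026b) prove $\Omega(n+\sqrt n\,S)$ for minimization under individual smoothness.

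Several of our ingredients are classical. Gates along hidden random directions go back to Carmon et al. (2020). The staircase function is that of Nemirovski (1994); see also Diakonikolas and Guzmán (2020). Local smoothing of maxima follows Guzmán and Nemirovski (2015), and Braun et al. (2017) prove randomized lower bounds for convex optimization on the cube. Our cells combine shifted grids (Chan, 1998) with random priorities (Călinescu et al., 2005). We have not seen the circular clock, or these ways of distributing one convex function among components, in earlier work.

The upper bound uses the center-of-gravity method (Levin, 1965; Newman, 1965) on level sets of a model, in the spirit of Lemaréchal et al. (1995). Gladin et al. (2021) apply cutting planes to the small block of a convex–concave problem, and Fiez et al. (2021) use them inside proximal subproblems. Fomin and Gasnikov (2026) show that convex–concave problems with a small block do not need accurate inner solves. Theorem 3 adds the amortization across a nonconvex outer loop.

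## 6 Discussion

The rate $n+hS$ does not require an adversary that grows with the accuracy. A small adversary lowers the complexity once $d$ falls well below the length $m_\star$ of one dual path. For sufficiently large $\kappa$, each dual coordinate costs order one pass over the data per unit of $S$.

For general $n$, we do not determine the complexity when $m_\star^{2/9}<d<m_\star^3\log(2nm_\star)$, and we have not optimized these exponents. Theorem 3 counts queries and treats centroid computations as free.

Two further questions remain. Do Theorems 1 and 2(a) hold with individually concave components? What is the complexity when $d$ is much smaller than $\log n$?

## Appendix A. The Clock Family and Its Global Geometry

Symbols in Appendices A–D are local to the lower bounds. Hessians are understood almost everywhere. Fix $\rho=1/100$ and a smooth nonincreasing function $\chi$ with $\chi=1$ on $[0,1]$, $\chi=0$ on $[3/2,\infty)$ and $|\chi'|\le3$.

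We use the following cap bound (Ball, 1997, Lemma 2.2). If $U$ is uniform on the unit sphere of $\mathbb R^D$, $x\ne0$ and $0\le a<1$, then

$$
\mathbb P\{\langle U,x\rangle\ge a\|x\|\}\le e^{-Da^2/2}. \tag{4}
$$

### A.1 Locks

Write $y=(\tau,u)\in\mathbb R\times\mathbb R^{d-1}$.

**Definition 5.** Let $r\ge32$ and $\Lambda\ge1$, and let $q\ge1$ be an integer. An *$(r,\Lambda,q)$-lock in dimension $d$* is a joint distribution of a key $\theta\in\mathbb R^{d-1}$ and functions $g_1,\dots,g_n$ on $\mathbb R^d$, with mean $g$. Every realization satisfies (K1)–(K4), and the distribution satisfies (K5).

- **(K1)** For $|\tau|\ge3r/8$, each $g_i$ equals a fixed deterministic function $g_0(u)$ with $\nabla g_0(0)=0$.
- **(K2)** The $g_i$ have RMS smoothness $\Lambda$, and $\|\nabla g_i\|\le\sqrt n\,\Lambda r/20$.
- **(K3)** The function $g+\|y\|^2/4$ is convex, and $|\partial_\tau g|\le1$.
- **(K4)** For $|\tau|\le r/4$, the minimizer of $g(\tau,u)+\|u\|^2/2$ over $u$ is within $\rho$ of $\theta$.
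- **(K5)** A *probe* $(i,y)$ reveals $g_i$ and $\nabla g_i$ on the closed ball with center $y$ and radius $\|\nabla g_i(y)\|/(\sqrt n\,\Lambda)$. It *wins* if this ball contains a point $(\tau',u')$ with $\|u'-\theta\|\le2\rho$. Every adaptive randomized strategy with $q$ probes wins with probability at most $1/20$.

**Proposition 6 (Reusing one dual space).** *Suppose that an $(r,\Lambda,q)$-lock exists in dimension at most $d$, that $\kappa\ge C\Lambda$, and that $S\ge Cr$. Then $\mathsf Q\ge c\,qS/r$.*

We construct the instance here and count queries in Appendix B. Since $\mathsf Q$ is nondecreasing in $d$, we may assume that the lock has dimension $d$.

### A.2 The Components

Fix $T\ge2$ and draw independent locks $(\theta_j,g_{j,1},\dots,g_{j,n})$ for $j\in[T]$. For real $t$, let $[t]_j\in[-Tr/2,Tr/2)$ be congruent to $t-(j-\frac12)r$ modulo $Tr$. Define

$$
\bar g_i(\tau,u)=g_{j,i}([\tau]_j,u)\ \text{ when }|[\tau]_j|\le r/2,\qquad
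k_j(y)=\chi\Bigl(\frac{4|[\tau]_j|}r\Bigr)\chi\Bigl(\frac{\|u-\theta_j\|}\rho\Bigr).
$$

By (K1), the pieces of $\bar g_i$ agree near their joins. Conditions (K2) and (K3) are local, so they pass to the $\bar g_i$ and their mean $\bar g$. The key functions $k_j$ have disjoint supports. Choose a universal $\delta\in(0,1]$ such that $6\delta\|\nabla k_j\|\le1$ and $6\delta\|\nabla^2k_j\|\le1/4$.

The primal variable is $P=(t,p_1,\dots,p_T)$, where $p_j\in\mathbb R^{D_p}$ and $D_p=\lceil8\log(20(qT+1))\rceil$. Draw independent uniform unit vectors $U_j\in\mathbb R^{D_p}$, independently of the locks. With $H(p)=\sqrt{1+\|p\|^2}$, put

$$
z_j=\langle U_j,p_j\rangle-\tfrac12H(p_j),\qquad E_j=H(p_j-6U_j)-H(p_j).
$$

The function $z_j$ is concave and satisfies

$$
\|\nabla z_j\|\le\tfrac32,\qquad \|\nabla^2z_j\|\le\tfrac12,\qquad \langle\nabla z_j,U_j\rangle\ge\tfrac12.
$$

Also $|E_j|\le6$, and the first two derivatives of $E_j$ have norm at most $2$.

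Define the gate profile by $\phi(0)=r$ and $\phi'(z)=-\min\{z_+,1,(r+1-z)_+\}$. Then $0\le\phi\le r$, with $\phi=r$ on $(-\infty,0]$ and $\phi\le1/2$ on $[r,\infty)$. Define the sawtooth $\sigma_j$ by

$$
\sigma_j'(t)=\frac8r\Bigl(1-\frac{8|[t]_j|}r\Bigr)_+-\frac1{Tr},\qquad\min\sigma_j=1.
$$

Each of the two terms integrates to one over a period. Hence $\sigma_j$ is periodic and $1\le\sigma_j\le2$.

The normalized components are

$$
f_i(P,y)=8\sum_j\sigma_j(t)\phi(z_j)+\delta\sum_j\bigl[H(p_j)+k_j(y)E_j\bigr]-\frac{(\tau-t)^2+\|u\|^2}2-\bar g_i(y). \tag{5}
$$

Let $f$ be their mean and $V_f(P)=\max_yf(P,y)$. Put $\|(P,y)\|_\Lambda^2=\|P\|^2+\Lambda\|y\|^2$.

### A.3 Class Membership and the Stationarity Barrier

**Lemma 7 (Smoothness, concavity and initial budgets).** *The $f_i$ have RMS smoothness $C_1$ in the norm $\|\cdot\|_\Lambda$, for a universal $C_1\ge1$. This remains true if some $\phi(z_j)$ is replaced by $r$, or if some $k_j$ or the $\bar g_i$ are replaced by zero. The mean $f$ is $1/4$-strongly concave in $y$. Moreover,*

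$$
y^*(0)=0,\qquad\|\nabla f(0,0)\|=8,\qquad V_f(0)-\inf V_f\le17Tr.
$$

**Proof.** *Smoothness.* At each $t$, at most one $\sigma_j''$ is nonzero, and its magnitude is at most $64/r^2$. Also $\sum_j|\sigma_j'|\le9/r$. Hence the $tt$ and $tp$ Hessian blocks of the first sum in (5) are bounded. Its $pp$ block is block diagonal with bounded blocks.

The second sum has bounded Hessian because the $k_j$ have disjoint supports, and the quadratic term has bounded Hessian too. These bounds persist in $\|\cdot\|_\Lambda$, since $\Lambda\ge1$. In that norm the $\bar g_i$ have RMS smoothness one. The same estimates cover the stated replacements.

*Concavity.* By (K3), the last two terms of the mean are together $1/2$-strongly concave in $y$. The key terms add curvature at most $1/4$.

*Initial budgets.* Near the origin, $\bar g=g_0$, every $k_j$ vanishes, and every $\phi(z_j)$ equals $r$. The only nonzero partial derivative at the origin is therefore $\partial_tf=-8$. In particular $y^*(0)=0$, and $V_f(0)\le16Tr+\delta T-g_0(0)$.

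By (K1) and (K3), $\bar g(t,0)\le g_0(0)+r/2$. Thus

$$
V_f(P)\ge f(P,(t,0))\ge\delta T-6\delta-g_0(0)-r/2,
$$

which gives the gap bound. ∎

**Lemma 8 (Barrier).** *If $z_j\le0$ for at least $T/2$ indices $j$, then $\|\nabla V_f(P)\|\ge\delta/2$.*

**Proof.** Let $(\tau^*,u^*)$ be the dual maximizer. Optimality in $\tau$, (K3) and the choice of $\delta$ give $|\tau^*-t|\le2$. Since $\sum_j\phi(z_j)\ge Tr/2$,

$$
\partial_tV_f=8\sum_j\sigma_j'(t)\phi(z_j)+(\tau^*-t)\le\frac{64}r\sum_{j:\,|[t]_j|\le r/8}\phi(z_j)-2.
$$

The last sum has at most one term. If it is empty, or if its index has $z_j\ge r$, then $\partial_tV_f\le32/r-2\le-1$.

Otherwise, some $j$ has $|[t]_j|\le r/8$ and $z_j<r$. Let $y^\circ=(\tau^\circ,u^\circ)$ maximize the mean with all key terms deleted. By (K3), $|\tau^\circ-t|\le1$, so $|[\tau^\circ]_j|\le r/4$. By (K4), $\|u^\circ-\theta_j\|\le\rho$. Hence $k_j(y^\circ)=1$, and every key function has zero gradient at $y^\circ$. Strong concavity makes $y^\circ$ the true maximizer, so

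$$
\nabla_{p_j}V_f=8\sigma_j(t)\phi'(z_j)\nabla z_j+\delta\nabla H(p_j-6U_j).
$$

If $1\le z_j<r$, the inner product of this vector with $U_j$ is at most $-4+\delta$.

Suppose instead that $z_j<1$. At the point $6U_j$, the function $z_j$ equals $6-\sqrt{37}/2>5/2$. Since $z_j$ is $3/2$-Lipschitz, $\|6U_j-p_j\|\ge1$. Consider the unit direction from $p_j$ to $6U_j$. By concavity, $z_j$ has nonnegative derivative in this direction, while $H(\cdot-6U_j)$ has derivative at most $-1/\sqrt2$. As $\phi'\le0$, the derivative of $V_f$ is at most $-\delta/\sqrt2$. ∎

*Scaling.* Set

$$
\lambda=\frac L{2C_1},\qquad s=\frac{4\varepsilon}{\delta\lambda},\qquad T=\Bigl\lfloor\frac\Delta{17r\lambda s^2}\Bigr\rfloor .
$$

With public primal coordinates $\xi\in\mathbb R^n$, define

$$
F_i(P,\xi,y)=\lambda s^2f_i\Bigl(\frac Ps,\frac y{s\sqrt\Lambda}\Bigr)+\sqrt n\,L(1-\cos\xi_i). \tag{6}
$$

The assumption $S\ge Cr$ gives $T\ge2$ and $T\ge cS/r$. The two terms of (6) use disjoint variables and have RMS smoothness $L/2$ and $L$, respectively. The strong concavity is $\lambda/(4\Lambda)$, which is at least $\mu$ when $\kappa\ge8C_1\Lambda$.

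The cosine terms are nonnegative and vanish to first order at the origin. Hence the primal gap is at most $\Delta$, and the squared initial gradient is $64\lambda^2s^2\le2L\Delta$. Every realization therefore satisfies (2). Under the condition of Lemma 8, its value function has $\|\nabla V\|\ge2\varepsilon$.

## Appendix B. From One Lock to an Unrestricted Lower Bound

**Proof of Proposition 6.** *Legal parameters.* The curvature at $\xi_i=\pi$ shows that legality requires $1/\gamma\ge\sqrt n\,L$. For such $\gamma$, the problem in $\xi$ is public, separate from the rest, coercive and strictly convex. In normalized variables, the remaining problem is

$$
f_i(P,y)+\frac\alpha2\|P-\bar P\|^2-\frac{\alpha\Lambda}2\|y-\bar y\|^2,\qquad\alpha=\frac1{\gamma\lambda}\ge2C_1\sqrt n. \tag{7}
$$

Each $f_i$ is $C_1\sqrt n$-smooth in $\|\cdot\|_\Lambda$. The saddle operator of (7) is therefore $\sqrt n$-strongly monotone in that norm. Its unique zero is the unique saddle point. The same holds after the replacements in Lemma 7.

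Consider an algorithm with cap $Q\le qT/40$. Extend its rules to all transcripts, treating a proximal query with $1/\gamma<\sqrt n\,L$ as a first-order query. Call the query centers and returned saddle points the *visited points*. Charge a visited point to stage $j$ if $|[\tau]_j|<r/2$. There are at most $2Q$ visited points, so at most $T/20$ stages receive $q$ or more charges.

*Censored runs.* Fix $j$. Replace $\phi(z_j)$ by $r$ and $k_j$ by zero, and run the algorithm on this censored instance with the same seed. Define two events for this run:

- $A_j$: one of the first $q$ points charged to stage $j$ has its dual part in the support of $k_j$;
- $B_j$: a visited point or the output has $z_j\ge0$.

The censored instance does not involve $U_j$. The inequality $z_j\ge0$ implies $p_j\ne0$ and $\langle U_j,p_j\rangle\ge\|p_j\|/2$. By (4),

$$
\mathbb P(B_j)\le(2Q+1)e^{-D_p/8}\le1/20.
$$

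*Simulation by probes.* Suppose a player knows everything except lock $j$. For a proximal query, the player computes the saddle point $(P^-,y^-)$ of the censored problem with $\bar g_i$ also deleted. This computation does not use lock $j$. Let $(P^\circ,y^\circ)$ be the censored saddle point. Strong monotonicity and (K2) give

$$
\|y^\circ-y^-\|\le\frac{\|\nabla\bar g_i(y^-)\|}{\sqrt n\,\Lambda}\le\frac r{20}.
$$

If $|[\tau^-]_j|>7r/16$, this ball avoids $\{|[\tau]_j|\le3r/8\}$, so the player already knows $\bar g_i$ on it. Otherwise the ball lies in $\{|[\tau]_j|<r/2\}$. One probe then reveals $\bar g_i$ on the ball, and $y^\circ$ is charged to stage $j$. In both cases the player identifies the censored response as the unique stationary point with dual part in the ball.

Values and gradients at query centers are handled in the same way, with $y^-$ replaced by the center. Each probe thus corresponds to a charged point, and a visit to the support of $k_j$ produces a winning probe. By (K5), $\mathbb P(A_j)\le1/20$.

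*Counting gates.* The true and censored components agree near every point with $z_j<0$ and $y\notin\operatorname{supp}k_j$. A censored saddle point of this kind is stationary for the true problem, so it is the true response.

Suppose that neither $A_j$ nor $B_j$ occurs. The two runs then agree until the censored run first visits $\operatorname{supp}k_j$. If it ever does, the true run has already charged at least $q$ points to stage $j$. If it never does, the outputs agree and have $z_j<0$.

The expected number of indices with $z_j>0$ at the true output is therefore at most $3T/20$. By Markov's inequality, this number exceeds $T/2$ with probability at most $0.3$. By Lemma 8, the algorithm fails with probability at least $0.7$ on average, and hence on some fixed instance. Thus $\mathsf Q>qT/40\ge cqS/r$. ∎

## Appendix C. Three Locks

Let $r_0\ge32$ be a sufficiently large universal constant. We begin with a standard estimate.

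**Lemma 9 (Owner tests).** *Let items have independent uniform owners in $[n]$. Suppose a procedure learns about the owners only through at most $K$ adaptive tests of the form "does $i$ own this item?". The expected number of items that receive a positive answer or at least $n/2$ tests is at most $4K/n$.*

**Proof.** At most $2K/n$ items receive $n/2$ or more tests. If an item has had fewer than $n/2$ tests, all negative, then its next test is positive with conditional probability at most $2/n$. ∎

### C.1 The Tilt Lock

**Lemma 10.** *For $n\ge40$, $r\ge r_0$ and $d\ge1+8\log n$, there is an $(r,\max\{1,C\sqrt n/r\},\lfloor n/40\rfloor)$-lock in dimension $d$.*

**Proof.** Draw $\theta$ uniformly from the unit sphere and, independently, $I$ uniformly from $[n]$. Put

$$
g(\tau,u)=-\chi(4|\tau|/r)\,\chi(20\|u\|/r)\,\langle\theta,u\rangle,\qquad g_i=n\mathbf 1\{i=I\}\,g .
$$

Then $\|\nabla g\|\le C$, $\|\nabla^2g\|\le C/r$ and $|\partial_\tau g|\le(12/r)(3r/40)<1$. These bounds give (K1)–(K3) with $g_0=0$. The minimizer in (K4) is $\theta$ itself.

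Until $I$ is probed, every answer is zero and every ball is a single point. The inequality $\|u-\theta\|\le2\rho$ implies $\langle\theta,u\rangle\ge\|u\|/2>0$. By (4), the winning probability is at most $q/n+qe^{-(d-1)/8}\le1/20$. ∎

### C.2 A Common Mean for the Remaining Locks

Let $v=\sqrt m\,u$ consist of $m$ blocks $v_k\in\mathbb R^D$, and write $\|v\|_*=\max_k\|v_k\|$. Set

$$
A=5/\rho^2,\qquad\beta=1/(Am),\qquad\eta=\beta/128.
$$

The key is $\theta=\zeta/\sqrt m$, where $\zeta$ and a convex function $N$ are chosen in one of two ways.

- *Staircase:* the $\zeta_k$ are independent uniform unit vectors, $a_k=1-k\beta$, and $N(v)=\max_k\{a_k-\langle\zeta_k,v_k\rangle\}$.
- *Cube:* $D=1$, $\zeta$ is uniform on $[-1,1]^m$, and $N(v)=\|v-\zeta\|_\infty$.

In both cases $N$ is $1$-Lipschitz, $N\le1+\|v\|_*$, and $N(\zeta)\le0$. Define

$$
\Psi_0(\ell,v)=3(\|v\|_*-1)_++\ell,\qquad\Psi(\ell,v)=\max\{\Psi_0(\ell,v),N(v)\}.
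$$

Raising $\ell$ covers the hidden function: $\Psi=\Psi_0$ for $\ell\ge2$.

A tilde denotes the Moreau envelope $\widetilde\Psi(x)=\min_{x'}\{\Psi(x')+\|x-x'\|^2/(2\eta)\}$. All functions to which we apply it are convex and $\sqrt{10}$-Lipschitz. Their envelopes are convex, $4$-Lipschitz and $1/\eta$-smooth, with $\Psi-8\eta\le\widetilde\Psi\le\Psi$. The value at $x$ depends only on the function within distance $4\eta$ of $x$.

With $\omega(\tau)=3(1-\chi(4|\tau|/r_0))$, the mean of the lock is

$$
g(\tau,u)=A\,\widetilde\Psi(\omega(\tau),\sqrt m\,u). \tag{8}
$$

**Lemma 11.** *For $r=r_0$, the mean (8) satisfies (K3) and (K4). For $|\tau|\ge3r_0/8$ it equals $g_0(u)=A\widetilde\Psi_0(3,\sqrt m\,u)$, and $\nabla g_0(0)=0$.*

**Proof.** The last claim holds because $\omega=3$ in that range and $g_0$ is even.

The envelope $\widetilde\Psi$ is a supremum of affine functions with slopes of norm at most $4$. For large $r_0$ we have $4A|\omega'|\le1$ and $4A|\omega''|\le1/2$, and (K3) follows.

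For $|\tau|\le r_0/4$ we have $\omega=0$. Compare the minimizer in (K4) with $\theta$, using $\Psi(0,\zeta)=0$ and $\|\theta\|\le1$. This gives

$$
\Psi(0,v)\le\frac1{2A}+8\eta\le\frac1A.
$$

For the cube, it follows that $\|v-\zeta\|_*\le\rho$. For the staircase, $\|v_k\|\le1+1/(3A)$ and $\langle\zeta_k,v_k\rangle\ge1-2/A$, so $\|v_k-\zeta_k\|^2\le5/A=\rho^2$. In both cases $\|u-\theta\|\le\rho$. ∎

### C.3 The Staircase Lock

**Lemma 12.** *For $m\ge320$, there is an $(r_0,C\sqrt n\,m^2,\lfloor nm/320\rfloor)$-lock in dimension at most $Cm^3\log(2nm)$.*

**Proof.** *Components.* Take $D=\lceil Cm^2\log(2nm)\rceil$, and draw independent uniform owners $\Sigma_1,\dots,\Sigma_m$. Define $\Upsilon_i$ by $\Upsilon_i(1)=1$ and

$$
\Upsilon_i'(x)=1+\sum_k\bigl(n\mathbf 1\{\Sigma_k=i\}-1\bigr)\,\chi(4|x-a_k|/\beta).
$$

The cutoffs have disjoint supports, all below $1$. The mean of the $\Upsilon_i$ is the identity, and $\Upsilon_i(x)=x$ for $x\ge1$. If $i\ne\Sigma_k$, then $\Upsilon_i$ is constant on $[a_k-\beta/4,a_k+\beta/4]$. Put

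$$
g_i=A\,\Upsilon_i\bigl(\widetilde\Psi(\omega(\tau),\sqrt m\,u)\bigr).
$$

Since $\widetilde\Psi>1$ at $\ell=3$, Lemma 11 gives (K1), (K3) and (K4).

The root mean squares of $\Upsilon_i'$ and $\Upsilon_i''$ over $i$ are at most $\sqrt n$ and $C\sqrt n\,m$. By the chain rule, the $g_i$ have RMS smoothness $C\sqrt n\,m^2$ and gradients of norm at most $Cn\sqrt m$. Take $\Lambda=C\sqrt n\,m^2$ with a large constant. Then (K2) holds, and $v$ stays within $\eta$ of its central value on every probe ball.

*One probe.* Let $\Psi^{(k)}$ be $\Psi$ with only the first $k$ affine pieces of $N$, so that $\Psi^{(0)}=\Psi_0$. For $k<m$, call a probe center $v$ *$k$-quiet* if

$$
|\langle\zeta_l,v_l\rangle|\le\beta\|v_l\|/48\quad\text{for all }l>k.
$$

If $\|v\|_*>3$, then $g_i=A\widetilde\Psi_0$ near the probe ball, and the answer is public.

Suppose that $\|v\|_*\le3$ and that $v$ is $k$-quiet. Write $a=a_{k+1}$. Within distance $6\eta$ of $v$, piece $k+1$ lies in $[a-\beta/8,a+\beta/8]$ and exceeds all later pieces. Hence, within distance $2\eta$ of $v$,

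$$
\widetilde\Psi=\widetilde\Psi^{(k+1)}\ge a-\beta/4.
$$

The answer is therefore determined by the first $k+1$ vectors and owners.

If moreover $i\ne\Sigma_{k+1}$, we claim that on the same set

$$
\Upsilon_i(\widetilde\Psi)=\Upsilon_i\bigl(\max\{\widetilde\Psi^{(k)},a+\beta/4\}\bigr). \tag{9}
$$

Where $\widetilde\Psi\le a+\beta/4$, this follows from the flatness of $\Upsilon_i$ and from $\widetilde\Psi^{(k)}\le\widetilde\Psi$. At any other point, $\Psi>a+\beta/4-16\eta=a+\beta/8$ on the ball of radius $4\eta$. Thus $\Psi=\Psi^{(k)}$ on that ball, and the two envelopes agree at its center. The right side of (9) uses only the first $k$ vectors and owners, together with the fact that $i\ne\Sigma_{k+1}$.

*Counting.* Consider an ideal game with a counter $k$, initially zero. Each probe tests whether $i=\Sigma_{k+1}$. On success, the game reveals $\zeta_{k+1}$ and increments $k$. The player computes the answer from the revealed data by the formulas above. Stop if $k>m/2$.

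This game agrees with the true one as long as each probe is quiet for the counter preceding it. In the ideal game, each probe center is independent of the vectors not yet revealed. By (4), all probes are quiet except with probability

$$
2qm\,e^{-D\beta^2/4608}\le1/40.
$$

By Lemma 9 and Markov's inequality, the counter exceeds $m/2$ with probability at most $8q/(nm)\le1/40$.

Outside these two events, every point $v'$ of a probe ball has $\|v'_l-\zeta_l\|\ge1/2$ for at least $m/2$ blocks. Then $\|u'-\theta\|^2\ge1/8$, and no probe wins. ∎

### C.4 The Cube Lock

A *window* at $v$ reveals $N=\|\cdot-\zeta\|_\infty$ on the set $v+[-1/m,1/m]^m$.

**Lemma 13 (Few windows do not locate the key).** *Suppose a randomized strategy opens at most $m/2200$ windows adaptively and then names $K$ points. The probability that one of them is within Euclidean distance $3\rho\sqrt m$ of $\zeta$ is at most $1/100+K2^{-m}$.*

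**Proof.** We reveal extra information so that the hidden coordinates stay independent and uniform on intervals $I_k$ of length at least one. Initially $I_k=[-1,1]$. A window at $v$ is processed in two steps.

1. Reveal the hidden coordinate that maximizes $|v_k-\zeta_k|$, and call the maximum $R$.
2. Reveal every hidden coordinate with $|v_k-\zeta_k|\ge R-2/m$.

After each step, shrink the remaining intervals to the values still possible. Then also reveal each coordinate whose interval has become shorter than one. A coordinate that remains hidden cannot attain the maximum in $N$ anywhere in the window, so the revealed data determine the answer.

For $R'\ge0$, let $x(R')=\sum_k|I_k\setminus[v_k-R',v_k+R']|$, computed before step 1. This function is continuous and nonincreasing. Since $|I_k|\le2$, independence gives $\mathbb P(R\le R')\le e^{-x(R')/2}$. Therefore $\mathbb P(x(R)\ge x)\le e^{-x/2}$, and step 1 removes total length at most $2$ in expectation.

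Step 2 removes length at most $4/m$ from each interval, and it reveals each hidden coordinate with conditional probability at most $4/m$.

An interval becomes short only after losing one unit of length. The expected number of revealed coordinates is thus at most $1+4+(2+4)=11$ times the window budget. By Markov's inequality, at least $m'=\lceil m/2\rceil$ coordinates remain hidden except with probability $1/100$.

Any $m'$ hidden coordinates have joint density at most one. A ball of radius $3\rho\sqrt m$ in $\mathbb R^{m'}$ has volume at most $(3\rho\sqrt{4\pi e})^{m'}\le2^{-m}$. A union bound finishes the proof. ∎

**Lemma 14 (Identical components).** *For $m\ge2200$, there is an $(r_0,Cm^2,\lfloor m/2200\rfloor)$-lock in dimension $m+1$.*

**Proof.** Let every $g_i$ equal the cube mean (8). It is $Cm^2$-smooth and $C\sqrt m$-Lipschitz. Take $\Lambda=Cm^2$ with a large constant. Then (K1)–(K4) hold, and $v$ stays within $\eta$ of its central value on every probe ball.

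Since $6\eta\le1/m$, one window answers one probe. The center of a winning probe is within $2\rho\sqrt m+\eta\le3\rho\sqrt m$ of $\zeta$. Lemma 13 with $K=q$ gives (K5). ∎

**Lemma 15 (Randomly owned cells).** *For $n\ge1$ and $m\ge C\log(2n)$, there is an $(r_0,C\sqrt n\,m^9,\lfloor c_1nm\rfloor)$-lock in dimension $m+1$, where $c_1=10^{-7}$.*

**Proof.** *Step 1: cells.* Put $w=1/(8m^2)$ and $\iota=w/(16m)$. For $a=0,\dots,2m-1$, tile $\mathbb R^m$ by half-open cubes of side $w$ with vertices in $w\mathbb Z^m+8\iota a\mathbf 1$. We call these cubes *cells*. Every point lies in exactly $2m$ cells.

The *core* of a cell is the closed concentric cube of side $w-8\iota$. Each coordinate of a point is at distance less than $4\iota$ from the faces of at most one tiling. Every point therefore lies in at least $m$ cores.

Give each cell $\Gamma$ a uniform owner $\Sigma_\Gamma\in[n]$ and a uniform priority in $[0,1]$, all independent of each other and of $\zeta$. Write $\Gamma'\succ\Gamma$ if $\Gamma'$ has higher priority. Using Euclidean distance, define

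$$
b_\Gamma(v)=\chi\bigl(\operatorname{dist}(v,\operatorname{core}\Gamma)/\iota\bigr),\qquad\pi_\Gamma=b_\Gamma\prod_{\Gamma'\succ\Gamma}(1-b_{\Gamma'}).
$$

Since every point lies in a core, the $\pi_\Gamma$ sum to one. The components are

$$
g_i=A\Bigl[\widetilde\Psi_0+n\sum_{\Gamma:\,\Sigma_\Gamma=i}\pi_\Gamma(v)\,(\widetilde\Psi-\widetilde\Psi_0)\Bigr],
$$

evaluated at $(\ell,v)=(\omega(\tau),\sqrt m\,u)$. Their mean is (8), and (K1), (K3) and (K4) follow from Lemma 11.

*Step 2: smoothness.* The distance to a convex set has Hessian norm at most $1/\iota$ where it exceeds $\iota$. Hence $\|\nabla b_\Gamma\|\le C/\iota$ and $\|\nabla^2b_\Gamma\|\le C/\iota^2$.

Near any point, only the $2m$ cells containing it have nonzero bumps. The vector $(\pi_\Gamma)$ is a multiaffine function of these bumps, with $\ell_1$ norm at most one on $[0,1]^{2m}$. Its first and second partial derivatives thus have $\ell_1$ norms at most $2$ and $4$. It follows that

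$$
\sum_\Gamma\|\nabla\pi_\Gamma\|\le Cm/\iota,\qquad\sum_\Gamma\|\nabla^2\pi_\Gamma\|\le Cm^2/\iota^2 .
$$

Also $0\le\widetilde\Psi-\widetilde\Psi_0\le3$ for $\ell\ge0$. The $g_i$ therefore have RMS smoothness $C\sqrt n\,m^3/\iota^2$ and gradients of norm at most $Cnm^{3/2}/\iota$.

Since $\iota=1/(128m^3)$, we may take $\Lambda=C\sqrt n\,m^9$ with a large constant. Then (K2) holds, and $v$ stays within $\min\{\iota,\eta\}/2$ of its central value on every probe ball.

*Step 3: marking cells.* Call $\Gamma$ *visible* at $v$ if $v\in\Gamma$ and no cell of higher priority has $v$ in its core. If $\Gamma$ is not visible at $v$, then $\pi_\Gamma$ vanishes within distance $\iota$ of $v$. For fixed $v$, a given cell is visible with probability at most $1/m$.

For the rest of the proof, distances are in $\ell_\infty$. A referee maintains a set of marked cells, initially empty. A probe of component $i$ with center $v$ is *near* if $v$ is within $w$ of a marked cell, and *remote* otherwise.

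- At a near probe, the referee tests $\Sigma_\Gamma=i$ for all cells containing $v$. It marks those with a positive answer, and those now tested in at least $n/2$ near probes.
- At a remote probe, the referee tests only the visible cells and marks those with a positive answer. If there is such a cell, the probe is a *remote hit*.

The answer to a probe is determined by its positive tests, the priorities of the cells that meet marked cells, and $N$ within $6\eta$ of $v$. If no test is positive, the answer is public.

Condition on $\zeta$, the priorities and the player's seed, and apply Lemma 9. The expected number of marked cells is at most $8mq/n\le8c_1m^2$. Except with probability $1/100$, at most $800c_1m^2$ cells are marked.

*Step 4: remote hits are rare.* Let $\nu=\lceil22c_1m\rceil$, and fix $J\subseteq[q]$ with $|J|=\nu$. Consider a modified game in which remote probes at times outside $J$ receive the public answer without any inspection. Stop this game at the first time in $J$ that is not a remote hit.

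A remote miss changes neither the marks nor the counts of near tests. Hence, if $J$ is the set of the first $\nu$ remote-hit times of the true game, the two games agree through time $\max J$. Every time in $J$ is then a remote hit of the modified game.

In the modified game, condition on $\zeta$, the seed, and everything inspected before a remote probe at a time in $J$. No cell containing its center meets a marked cell. On the other hand, every cell inspected at an earlier time in $J$ meets the cell marked at that time. So the priorities of the $2m$ current cells have never been inspected, and each of their owners has had fewer than $n/2$ tests, all negative.

Conditionally, these priorities are independent and uniform. Independently of them, each owner equals $i$ with probability at most $2/n$. The probe is thus a hit with probability at most $2m\cdot\frac1m\cdot\frac2n=\frac4n$. A union bound over $J$ gives

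$$
\mathbb P\{\text{at least $\nu$ remote hits}\}\le\binom q\nu\Bigl(\frac4n\Bigr)^\nu\le\Bigl(\frac{4eq}{n\nu}\Bigr)^\nu\le2^{-\nu}\le\frac1{100}.
$$

*Step 5: few windows suffice.* The referee needs $N$ only at probes with a positive test, and their centers lie in marked cells. It opens a window at such a center if that center is more than $1/(2m)$ from all earlier window centers. Since $6\eta\le1/(2m)$, these windows answer every probe.

Join two marked cells if their distance is at most $w$. A cell marked at a near probe is joined to an earlier marked cell, and the cells marked at one remote hit are joined to each other. The number of connected components is therefore at most the number of remote hits.

Suppose a component contains at least two window centers. From each center $v$, follow a simple path of cells toward another center. The $l$th cell of this path lies within $2lw$ of $v$. The path thus has more than $2m$ cells, and its first $m$ cells lie within $1/(4m)$ of $v$. These sets of $m$ cells are disjoint for different centers. Hence

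$$
\#\text{windows}\le\#\text{remote hits}+\frac{\#\text{marked cells}}m .
$$

Except with probability $2/100$, the right side is at most $822c_1m\le m/2200$.

The player and the referee, stopped before they exceed this budget, together form a window strategy. Let it name the probe centers. As in Lemma 14, a winning center is within Euclidean distance $3\rho\sqrt m$ of $\zeta$. By Lemma 13, the winning probability is at most $3/100+q2^{-m}\le1/20$. ∎

## Appendix D. Completion of the Lower Bounds

**Proof of Theorem 1.** Put

$$
M=\min\Bigl\{\frac{\sqrt\kappa}{n^{1/4}},\Bigl(\frac d{\log(2nd)}\Bigr)^{1/3}\Bigr\},\qquad m=\lfloor c_2M\rfloor,
$$

where $c_2$ is a small universal constant. The term $n$ follows from (3), so it suffices to prove $\mathsf Q\ge c\min\{\sqrt n\,\kappa,nM\}S$.

If $m\ge320$, the lock of Lemma 12 has dimension at most $d$ and satisfies $\kappa\ge C\Lambda$. Proposition 6 gives $\mathsf Q\ge cnMS$.

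If $m<320$, then $M\le C$, and it suffices to prove $\mathsf Q\ge c\min\{\sqrt n\,\kappa,n\}S$. Take $r=\max\{r_0,C\sqrt n/\kappa\}$ with a large constant, so that $n/r\asymp\min\{\sqrt n\,\kappa,n\}$. If $n\ge40$, $\kappa\ge C$ and $S\ge Cr$, then Lemma 10 and Proposition 6 give $\mathsf Q\ge cnS/r$. If one of these three conditions fails, then $nS/r\le C(n+\sqrt n\,S)$, and (3) applies. ∎

**Proof of Theorem 2.** For (a), use Lemma 15 with $m=\lfloor c_2d\rfloor$. For (b), use Lemma 14 with $m=\lfloor c_2\min\{\sqrt\kappa,d\}\rfloor$. For a small universal $c_2$, both locks have dimension at most $d$ and satisfy $\kappa\ge C\Lambda$. Proposition 6 gives the claims. ∎

## Appendix E. An Amortized Cutting-Plane Upper Bound

Divide $F$, $\mu$, $\Delta$ and $\varepsilon$ by $L$. Then $F$ is $1$-smooth, $\mu=1/\kappa$ and $S=\Delta/\varepsilon^2$. One evaluation of $F$ and $\nabla F$ costs $n$ queries.

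### E.1 Proximal Geometry

Let $\Phi_z(x,y)=F(x,y)+\|x-z\|^2$. This function is $1$-strongly convex and $3$-smooth in $x$. Let $x_z(y)$ be its minimizer in $x$, and let $(x_z^*,y_z^*)$ be its saddle point. Define

$$
\psi_z(y)=\min_x\Phi_z(x,y),\qquad\mathcal M(z)=\max_y\psi_z(y),\qquad G_z=\mathcal M(z)-\psi_z .
$$

The following facts are standard (see Peng et al., 2026a, Appendix E.1):

- $V$ is $(1+\kappa)$-smooth, $\mathcal M$ is $6$-smooth, and $x_z^*$ is $2$-Lipschitz in $z$;
- $\inf V\le\mathcal M\le V$, and $\nabla\mathcal M(z)=2(z-x_z^*)=\nabla V(x_z^*)$.

**Lemma 16.** *The function $G_z$ is convex and satisfies*

$$
\frac\mu2\|y-y_z^*\|^2\le G_z(y)\le\|y-y_z^*\|^2,\qquad\|x_z(y)-x_z^*\|^2\le2G_z(y).
$$

*For each $y$, the map $z\mapsto\sqrt{G_z(y)}$ is $\sqrt2$-Lipschitz.*

**Proof.** The function $\psi_z$ is $\mu$-strongly concave. Its gradient $\nabla_yF(x_z(y),y)$ is $2$-Lipschitz, because $x_z(\cdot)$ is $1$-Lipschitz. This proves convexity and the first pair of bounds.

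Strong convexity in $x$ gives

$$
G_z(y)\ge\Phi_z(x_z^*,y)-\psi_z(y)\ge\tfrac12\|x_z^*-x_z(y)\|^2.
$$

Finally, $\nabla_zG_z(y)=2(x_z(y)-x_z^*)$ has norm at most $2\sqrt{2G_z(y)}$. So $\sqrt{G_z(y)+b}$ is $\sqrt2$-Lipschitz in $z$ for every $b>0$. Let $b\to0$. ∎

### E.2 One Phase

Call a triple $(\hat x,\hat y,K)$ *$a$-accurate at $z$* if $K$ is compact and convex and

$$
\|\hat x-x_z^*\|\le2a,\qquad G_z(\hat y)\le a^2/2,\qquad K\supseteq\{G_z\le a^2\}.
$$

We use the inequality of Grünbaum (1960): a convex subset of a convex body that omits the centroid of the body has at most a fraction $1-1/e$ of its volume.

**Lemma 17 (Updating the localization set).** *Let $(\hat x,\hat y,K)$ be $a$-accurate at $z$. Let $\|z'-z\|\le a/2$ and $a'\in\{a/2,a\}$. One can compute a triple $(x',y',K')$ that is $a'$-accurate at $z'$ using at most $12(N+1)$ evaluations, where $N\ge0$ satisfies*

$$
\operatorname{vol}K'\le2\cdot63^d\,(1-1/e)^N\operatorname{vol}K. \tag{10}
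$$

**Proof.** *Dilation.* By Lemma 16, $\{G_{z'}\le a'^2\}\subseteq\{G_z\le4a^2\}$. If $G_z(y)\le4a^2$, convexity gives $G_z(\hat y+(y-\hat y)/7)\le a^2$. Thus

$$
K_0:=\hat y+7(K-\hat y)\supseteq\{G_{z'}\le a'^2\}.
$$

We also have $G_{z'}(\hat y)\le2a^2$ and $\|\hat x-x_{z'}^*\|\le3a$. From now on we omit the subscript $z'$ and write $\mathcal M=\mathcal M(z')$.

*Inspecting a dual point.* Given $y$, take $11$ gradient steps of size $1/3$ on $\Phi(\cdot,y)$, starting from $\hat x$. At the resulting point $x$, record

$$
U=\Phi(x,y),\qquad B=U-\tfrac12\|\nabla_x\Phi(x,y)\|^2,\qquad\ell(\cdot)=U+\langle\nabla_yF(x,y),\cdot-y\rangle .
$$

This costs $12$ evaluations. Strong convexity gives $B\le\psi(y)\le U$, and concavity gives $\ell\ge\psi$ everywhere. Each gradient step contracts the distance to the minimizer by the factor $2/3$, so

$$
U-B\le\frac92\Bigl(\frac49\Bigr)^{11}\bigl(3a+\sqrt{2G(y)}\bigr)^2\le\frac{a^2+G(y)}{64}. \tag{11}
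$$

Inspect $\hat y$ first, and let $B^*$ be the largest value of $B$ recorded so far. Then $\mathcal M-2.05a^2\le B^*\le\mathcal M$. We claim that after every inspection

$$
U\le B^*+a'^2/4. \tag{12}
$$

If $G(y)\le3a^2$, then (11) gives $U-B\le a^2/16\le a'^2/4$. Otherwise (11) gives

$$
U\le\mathcal M-G(y)+\frac{a^2+G(y)}{64}\le\mathcal M-2.9a^2\le B^*.
$$

*Cuts.* Let $\mathcal L$ be the minimum of the recorded affine functions, and put

$$
K(\alpha)=\{y\in K_0:\mathcal L(y)\ge B^*+\alpha a'^2\}.
$$

These convex sets can only shrink as inspections accumulate. Since $\mathcal L\ge\psi$ and $B^*\le\mathcal M$, the set $K(-1)$ always contains $\{G\le a'^2\}$.

While $K(1/2)$ is nonempty, inspect the centroid of $K(1/3)$. Let $N$ be the number of these inspections. For any $y_0\in K(1/2)$, concavity of $\mathcal L$ gives

$$
K(-1)\subseteq y_0+9\,(K(1/3)-y_0). \tag{13}
$$

In particular, $K(1/3)$ is a convex body. By (12), each inspection removes its centroid, so its volume is multiplied by at most $1-1/e$. The volume of $K(-1)$ is bounded away from zero, so (13) forces the loop to end.

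Let $K'$ be the final set $K(-1)$. Applying (13) just before the last inspection proves (10). If $N=0$, then (10) follows from $K'\subseteq K_0$.

*Output.* At the end $K(1/2)$ is empty and $y^*\in K_0$. Hence $\mathcal M\le\mathcal L(y^*)<B^*+a'^2/2$. Let $(x',y')$ be the inspected pair that attains $B^*$. Then $G(y')\le a'^2/2$. By strong convexity, (11) and Lemma 16,

$$
\|x'-x^*\|\le\sqrt{2(U-B)}+\sqrt{2G(y')}\le2a'.\qquad∎
$$

### E.3 Initialization, Descent and Total Cost

**Proof of Theorem 3.** Put $a=\varepsilon/32$. Let $a_0$ be the smallest number of the form $2^Ja$, with an integer $J\ge0$, that is at least $2\kappa\sqrt\Delta$.

The saddle operator of $\Phi_0$ is $\mu$-strongly monotone. By (2), $\|(x_0^*,y_0^*)\|\le\kappa\sqrt{2\Delta}$. Lemma 16 then shows that $(0,0,K_{\rm in})$ is $a_0$-accurate at $z=0$, where $K_{\rm in}$ is the centered ball of radius $3a_0\sqrt\kappa$. The algorithm applies Lemma 17 in three stages.

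1. Keep $z=0$, and halve the accuracy parameter from $a_0$ down to $a$.
2. While $\hat g=2(z-\hat x)$ has norm greater than $8a$, move the center to $z-\frac a2\hat g/\|\hat g\|$ and restore accuracy $a$.
3. Keep the final center, and halve the accuracy parameter until it is at most $\varepsilon/(4(1+\kappa))$. Return $\hat x$.

In stage 2 we have $\|\hat g-\nabla\mathcal M(z)\|\le4a$. Each move therefore decreases $\mathcal M$ by at least $2a^2-\frac34a^2\ge a^2$, and there are at most $\Delta/a^2=1024S$ moves.

At the final center, $\|\nabla V(x_z^*)\|\le12a\le\varepsilon/2$. Stage 3 and the smoothness of $V$ then give $\|\nabla V(\hat x)\|\le\varepsilon$.

The number of phases is $R=O(S+\log\kappa)$. By Lemma 16, the final localization set contains a ball of radius $c\varepsilon/\kappa$. Multiplying (10) over all phases gives

$$
\sum_{\text{phases}}N\le Cd\Bigl(R+\log\frac{C\kappa^{3/2}a_0}\varepsilon\Bigr)\le Cd(S+\log\kappa).
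$$

The total cost is at most $12n\sum_{\text{phases}}(N+1)\le Cnd(S+\log\kappa)$. ∎

## References

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, Cambridge University Press, 1997.

G. Braun, C. Guzmán and S. Pokutta. Lower bounds on the oracle complexity of nonsmooth convex optimization via information theory. *IEEE Transactions on Information Theory*, 63, 2017.

G. Călinescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. *SIAM Journal on Computing*, 34, 2005.

Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184, 2020.

T. M. Chan. Approximate nearest neighbor queries revisited. *Discrete & Computational Geometry*, 20, 1998.

J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. *Journal of Machine Learning Research*, 21, 2020.

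T. Fiez, C. Jin, P. Netrapalli and L. J. Ratliff. Minimax optimization with smooth algorithmic adversaries. arXiv:2106.01488, 2021.

I. Fomin and A. V. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.

E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov and M. Alkousa. Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434, 2021.

B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10, 1960.

C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *Journal of Complexity*, 31, 2015.

C. Lemaréchal, A. Nemirovskii and Y. Nesterov. New variants of bundle methods. *Mathematical Programming*, 69, 1995.

A. Y. Levin. On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, 6, 1965.

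H. Li, Y. Tian, J. Zhang and A. Jadbabaie. Complexity lower bounds for nonconvex-strongly-concave min-max optimization. In *NeurIPS*, 2021.

M. Mohri, G. Sivek and A. T. Suresh. Agnostic federated learning. In *ICML*, 2019.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10, 1994.

D. J. Newman. Location of the maximum on unimodal surfaces. *Journal of the ACM*, 12, 1965.

Y. Peng, Z. Tang and W. Jia. On the complexity of finite-sum nonconvex–strongly-concave minimax optimization with exact proximal oracles. arXiv:2611.04806, 2026a.

Y. Peng, Z. Tang and W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026b.

S. Sagawa, P. W. Koh, T. B. Hashimoto and P. Liang. Distributionally robust neural networks for group shifts. In *ICLR*, 2020.

W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Sharp fresh-gradient complexity of nonconvex–strongly-concave minimax optimization. arXiv:2610.00229, 2026.

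S. Zhang, J. Yang, C. Guzmán, N. Kiyavash and N. He. The complexity of nonconvex-strongly-concave minimax optimization. In *UAI*, 2021.

Q. Zhou. Near-optimal complexity of finite-sum nonconvex-strongly-concave minimax optimization. arXiv:2610.04944, 2026.
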